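\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cosim}{cosim}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Minimax Optimality of the Inverse Power Method\\ for the Relative Duality Gap in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast an algorithm can close the duality gap which Laubmann, Friedrich, and Tenbrinck introduced for nonlinear eigenproblems. For two norms whose ratio varies by a factor of at most $\kappa$, the inverse power method reaches the relative gap $1-\kappa^{-1/N}$ within $N$ steps. We prove that this is the exact minimax value for deterministic algorithms which evaluate the operator or its inverse $N$ times, in every finite-dimensional normed space of dimension larger than $N$. In high dimension, the same threshold holds for randomized algorithms which evaluate only the inverse, even if they receive all of its derivatives. In Euclidean spaces of suitable high dimension, the rate $1/N$ remains optimal for randomized algorithms which combine the operator, its inverse, and proximal steps. This holds for functionals with Hessian in any fixed neighborhood of the identity, whereas Krylov methods achieve $1/N^2$ for quadratic ones. The lower bounds concern worst-case convex functionals, and they hold although the algorithm may approximate any eigenvector it likes.
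\end{abstract}

\tableofcontents

\section{Introduction}\label{sect:intro}

For symmetric matrices, Krylov methods obtain much better approximate eigenvectors than the power method from the same matrix-vector products. For nonlinear eigenproblems, which arise in graph clustering, in imaging, and in the computation of embedding constants, the inverse power method is still a standard tool. The goal of this paper is to decide whether it can be accelerated within the convex framework of Laubmann, Friedrich, and Tenbrinck \cite{LFT}.

Let $X=\R^d$ carry two norms $|\cdot|_H$ and $|\cdot|_J$, with dual norms $|\cdot|_{H^*}$ and $|\cdot|_{J^*}$ on $X^*$. For $1<p<\infty$ we put $H=\frac1p|\cdot|_H^p$ and $J=\frac1p|\cdot|_J^p$. The Fenchel conjugate of $J$ is $J^*=\frac1q|\cdot|_{J^*}^q$, where $q=\frac{p}{p-1}$. A vector $u\neq0$ is an eigenvector if $\partial J(u)$ meets $R(u)\,\partial H(u)$, where $R=J/H$ is the Rayleigh quotient. We write
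\[
\lambda_*=\min R,\qquad \lambda^*=\max R,\qquad \kappa(J)=(\lambda^*/\lambda_*)^{1/p}.
\]

\begin{definition}[Relative duality gap]
For $u\neq0$ and $\zeta\in\partial J(u)$ we set
\[
\gap(u,\zeta)=1-\cosim(u,\zeta),\qquad \cosim(u,\zeta)=\frac{\ip{\zeta}{u}}{|u|_H|\zeta|_{H^*}}.
\]
\end{definition}

The duality gap of \cite{LFT} equals $\gap(u,\zeta)R(u)^{-1/p}$, and it vanishes precisely at primal-dual eigenvector pairs \cite[Proposition 2 and Section 4.2.2]{LFT}. Starting from $|u^0|_H=1$, the inverse power method computes
\begin{equation}\label{eq:ipm}\tag{IPM}
\zeta^k\in\partial H(u^k),\qquad u^{k+1/2}\in\partial J^*(\zeta^k),\qquad u^{k+1}=\frac{u^{k+1/2}}{|u^{k+1/2}|_H}.
\end{equation}

To compare it with other methods, we fix a model of computation. We call $J$ \emph{regular} if $|\cdot|_J$ and $|\cdot|_{J^*}$ are $C^\infty$ away from the origin. The class of regular $J$ with $\kappa(J)\le\kappa$ is denoted by $\cJ_\kappa$. All our hard instances are regular, so no lower bound depends on an unfavorable choice of subgradients.

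\begin{definition}[Queries and algorithms]\label{def:queries}
Let $J$ be regular. A \emph{primal query} at $u\neq0$ returns the pair $(u,\nabla J(u))$. A \emph{dual query} at $\zeta\neq0$ returns the pair $(\nabla J^*(\zeta),\zeta)$. A query with answer $(u,\zeta)$ is \emph{local} if it also returns the germ of $J$ at $u$, or equivalently the germ of $J^*$ at $\zeta$.

An algorithm $\cA$ knows $H$ and the class containing $J$. It chooses each query as an arbitrary function of the previous answers. A randomized algorithm may also use a random seed, and its queries are assumed to depend measurably on the seed and on $J\in C^\infty(X\setminus\{0\})$. We denote by $G_N(\cA,J)$ the smallest relative gap among the first $N$ answers.
\end{definition}

An answer determines $J(u)$ and $J^*(\zeta)$ by Euler's identity, and a local answer determines derivatives of every order. If a method outputs a pair $(u,\zeta)$ with $\zeta=\nabla J(u)$ that is not among its answers, one further query of either kind reproduces that pair. Each step of \eqref{eq:ipm} is one dual query.

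\subsection*{Related work and contributions of the paper}

Nonlinear power methods go back at least to Boyd \cite{Boyd}. Their convergence was studied by Hein and B\"uhler \cite{HB}, Hynd and Lindgren \cite{HL}, and Ercole \cite{Ercole}. The paper \cite{LFT} and its sequel \cite{LFT2} prove monotonicity of the dual Rayleigh quotient and convergence along a subsequence. The dual-norm power method of \cite{LFT2} generates the same directions as \eqref{eq:ipm}, so our results apply to it as well. The closest quantitative result is due to Journ\'ee, Nesterov, Richt\'arik, and Sepulchre \cite[Theorem 1]{JNRS}, who prove an $O(1/N)$ stationarity bound for a generalized power method. Our upper bound in terms of $\kappa$ is a multiplicative form of their telescoping argument.

These results concern particular methods, as do the exact worst-case rates for gradient descent in \cite{RGP}. Lower bounds for all methods originate with Nemirovski and Yudin \cite{NY}, and Drori \cite{Drori} found the exact minimax value for smooth convex minimization. Carmon, Duchi, Hinder, and Sidford \cite{CDHS} proved that gradient descent is optimal up to a constant for finding stationary points of smooth functions on Euclidean space; see \cite{Fixed} for recent results in fixed dimension. For symmetric matrices, the optimal residual obtainable from Krylov information was analyzed by Kuczy\'nski \cite{Kucz}.

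The known hard functions for stationarity do not directly give hard eigenproblems. A Rayleigh quotient is an even function on a compact sphere, and all of its critical points count as solutions. In particular, a smooth even function of a few hidden linear coordinates is critical wherever these coordinates vanish, which is essentially where the first query lands. We are not aware of an earlier lower bound that matches the rate of the nonlinear power method and applies to all algorithms.

Our contributions are as follows.
\begin{enumerate}
\item For every norm $|\cdot|_H$ and $d>N$, the minimax value of $G_N$ on $\cJ_\kappa$ over deterministic algorithms with primal and dual queries is exactly $1-\kappa^{-1/N}$. It is attained by \eqref{eq:ipm} (Theorem~\ref{thm:det}).
\item For every norm $|\cdot|_H$ in sufficiently high dimension, randomized algorithms with local dual queries cannot beat this value by any fixed amount with any fixed positive probability (Theorem~\ref{thm:rand}).
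\item Let $H$ be Euclidean with $p=2$, and let $0<\Delta\le L\le\frac12$. On the class with $|R-1|\le\Delta$ and $\|\nabla^2J-I\|\le L$, the optimal dimension-independent gap is of order $L\Delta/N$. This holds even for randomized algorithms with local primal, dual, and proximal queries (Theorem~\ref{thm:prox}).
\end{enumerate}
We also show that the relative gaps along \eqref{eq:ipm} sum to less than $4d$ for any two norms on $\R^d$, regardless of $\kappa$. The order $d$ is optimal.

Several ideas are borrowed. The first lower bound uses a resisting oracle \cite{NY}. The other two reveal random directions one at a time, as in \cite{WS,CDHS}. Randomization was used to hide points of nonsmoothness from local queries in \cite{KS}. The third proof uses the chain function of \cite{CDHS} and the quadratic map of a Clifford system, known from isoparametric geometry \cite{FKM}. The new ingredients are a self-dual extension step for norms, a tree of extrapolated vertices which loses nothing in the constant, and the use of the Clifford map to overcome evenness.

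\subsection*{Structure of this work}

The introduction ends with a smoothing lemma. Section~\ref{sect:det} contains the upper bounds and the exact value for deterministic algorithms. Section~\ref{sect:rand} treats randomization and proximal steps and compares the results with the linear case. Open questions are collected in Section~\ref{sect:concl}.

\subsection*{Notation and prerequisites from convex analysis}

We identify $X^*$ with $\R^d$ and write $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The number $\kappa(J)$ is also the quotient of the maximum and the minimum of $|\zeta|_{J^*}/|\zeta|_{H^*}$.

A sublinear function on $X^*$ is called \emph{round} if, away from the origin, it is $C^\infty$ with Hessian of rank $d-1$. The kernel of its Hessian at $\zeta$ is then $\R\zeta$. We use two standard facts \cite{Schneider}. Every norm can be approximated by round norms, uniformly on the unit sphere. If a symmetric convex body has a $C^\infty$ boundary with positive curvature, then its gauge and its support function are $C^\infty$ away from the origin.

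\begin{lemma}[Smooth maximum]\label{lem:max}
Let $(f_i)$ be a finite family of round functions which is permuted by $\zeta\mapsto-\zeta$, and assume that $f=\max_if_i$ is a norm. For every $\sigma\in(0,1)$ there is a regular $J$ whose dual norm $f_\sigma=|\cdot|_{J^*}$ satisfies
\[
f\le f_\sigma\le f/(1-\sigma).
\]
Moreover, $f_\sigma(\zeta)=f_i(\zeta)$ whenever $f_j(\zeta)\le(1-\sigma)f_i(\zeta)$ for all $j\neq i$.
\end{lemma}

\begin{proof}
Fix a smooth convex function $\chi\ge0$ which vanishes exactly on $(-\infty,1-\sigma]$ and has $\chi(1)=1$. Put $S=\sum_i\chi\circ f_i$, and let $f_\sigma$ be the gauge of the symmetric convex set $\{S\le1\}$. This set lies between $\{f\le1-\sigma\}$ and $\{f\le1\}$, which gives the bounds.

On $\{S=1\}$ the radial derivative $\sum_i\chi'(f_i)f_i$ is positive. Hence this level set is the boundary of $\{S\le1\}$ and is smooth. Its curvature is positive, because $\nabla^2S\succeq\sum_i\chi'(f_i)\nabla^2f_i$ and the tangent hyperplane does not contain the radial direction. Thus $J$ is regular. In the situation of the last assertion we have $S(\zeta/f_i(\zeta))=1$, so $f_\sigma(\zeta)=f_i(\zeta)$.
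\end{proof}

\section{Exact complexity of the duality gap}\label{sect:det}

In this section we first bound the gaps along \eqref{eq:ipm}. We then construct an adversary which forces the same bound on every deterministic algorithm.

\subsection{Upper bounds for the inverse power method}

The cosine similarity of the $k$-th answer in \eqref{eq:ipm} is $c_k=\ip{\zeta^{k-1}}{u^k}\in(0,1]$.

\begin{proposition}[Decay of the gap]\label{prop:upper}
For arbitrary norms and any choice of subgradients in \eqref{eq:ipm}, we have
\begin{equation}\label{eq:upper}
\prod_{k=1}^Nc_k\ge\Big(\frac{\lambda_*}{R(u^0)}\Big)^{1/p}
\qquad\text{and}\qquad
\sum_{k=1}^\infty(1-c_k)<4d.
\end{equation}
In particular, $\min_{k\le N}(1-c_k)\le\min\{1-\kappa(J)^{-1/N},\,4d/N\}$.
\end{proposition}

\begin{proof}
The subgradient relations give
\[
c_k=|\zeta^{k-1}|_{J^*}|u^k|_J,\qquad 1=\ip{\zeta^{k-1}}{u^{k-1}}\le|\zeta^{k-1}|_{J^*}|u^{k-1}|_J.
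\]
Hence $|u^k|_J\le c_k|u^{k-1}|_J$, and the first inequality follows.

Put $t_k=\sum_{l\le k}(1-c_l)$. For $i<k$ we obtain
\[
|\ip{\zeta^i}{u^k}|\le|\zeta^i|_{J^*}|u^k|_J\le c_{i+1}\cdots c_k\le e^{-(t_k-t_i)},
\]
while $|\ip{\zeta^k}{u^i}|\le1$. Suppose that the sum in \eqref{eq:upper} is at least $4d$. Its terms are smaller than one, so there are indices $0=k_0<\dots<k_d$ with $3\le t_{k_{a+1}}-t_{k_a}<4$. The matrix
\[
M_{ab}=e^{(t_{k_b}-t_{k_a})/2}\ip{\zeta^{k_a}}{u^{k_b}},\qquad 0\le a,b\le d,
\]
has rank at most $d$. On the other hand, $M_{aa}=1$ and $|M_{ab}|\le e^{-3|a-b|/2}$. Since $2/(e^{3/2}-1)<1$, it is strictly diagonally dominant and has rank $d+1$, a contradiction.
\end{proof}

The proof of the first inequality also applies in the infinite-dimensional setting of \cite{LFT}.

\begin{remark}[Forward power method]\label{rem:forward}
The iteration $\xi^k\in\partial J(u^k)$, $u^{k+1}\in\partial H^*(\xi^k)$ uses primal queries. It satisfies
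\[
R(u^{k+1})^{1/p}\ge\frac{|\xi^k|_{H^*}}{|\xi^k|_{J^*}}=\frac{R(u^k)^{1/p}}{\cosim(u^k,\xi^k)}.
\]
The product of its first $N$ cosines is therefore at least $(R(u^0)/\lambda^*)^{1/p}$. In particular, it also reaches a gap of at most $1-\kappa(J)^{-1/N}\le N^{-1}\log\kappa(J)$.
\end{remark}

\subsection{Optimality among deterministic algorithms}

We call a nonempty list of pairs $(v_i,\xi_i)\in X\times X^*$, $1\le i\le m$, \emph{admissible} if
\[
\ip{\xi_i}{v_i}=1\quad\text{and}\quad|\ip{\xi_i}{v_j}|<1\quad\text{for }i\neq j.
\]
Its \emph{spread} is the product $AB\ge1$, where $A=\max_i|v_i|_H$ and $B=\max_i|\xi_i|_{H^*}$. Both notions are symmetric in $X$ and $X^*$.

\begin{lemma}[Interpolation]\label{lem:interp}
For an admissible list with spread less than $\kappa$, there is $J\in\cJ_\kappa$ with $\nabla J(v_i)=\xi_i$ for all $i$.
\end{lemma}

\begin{proof}
For small $\delta>0$, choose a round norm $f_0$ with
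\[
(1-2\delta)|\zeta|_{H^*}\le Bf_0(\zeta)\le(1-\delta)|\zeta|_{H^*},
\]
and put
\[
f_{\pm i}(\zeta)=\pm\Big\langle\zeta,\,v_i-\delta\frac{\xi_i}{|\xi_i|}\Big\rangle+\delta|\zeta|,\qquad 1\le i\le m.
\]
Then $f_i(\xi_i)=1$ and $\nabla f_i(\xi_i)=v_i$. If $\delta$ is small, all other functions of the family are smaller than $1$ at $\xi_i$. For small $\sigma$, the norm $f_\sigma$ of Lemma~\ref{lem:max} thus agrees with $f_i$ near $\xi_i$. This gives $\nabla J^*(\xi_i)=v_i$, or equivalently $\nabla J(v_i)=\xi_i$. Finally, since $1/B\le A$,
\[
\frac{1-2\delta}{B}\le\frac{f_\sigma(\zeta)}{|\zeta|_{H^*}}\le\frac{A+O(\delta)}{1-\sigma}.
\]
Hence $\kappa(J)\le\kappa$ for small $\delta$ and $\sigma$.
\end{proof}

The next lemma shows that an answer with cosine at most $c$ costs essentially a factor $1/c$ in the spread. This is the factor that appears in Proposition~\ref{prop:upper}.

\begin{lemma}[Extension]\label{lem:extend}
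Let $0<c<1<\theta$. Consider an admissible list of length $m\le d-2$, and let $\zeta\neq0$ be parallel to none of the $\xi_i$. Then one can append a pair $(v,\xi)$, with $\xi$ a positive multiple of $\zeta$ and $\cosim(v,\xi)\le c$, such that the new list is admissible and has spread at most $\theta^2AB/c$.
\end{lemma}

\begin{proof}
Normalize $|\zeta|_{H^*}=1$ and put $\mu=\max_j|\ip{\zeta}{v_j}|$. We first find $w\in X$ with
\begin{equation}\label{eq:w}
\max_i|\ip{\xi_i}{w}|<1,\qquad \ip{\zeta}{w}>\max\Big\{\mu,\frac1{\theta B}\Big\},\qquad |w|_H\le\theta A.
\end{equation}
If $\mu<1/B$, choose $u$ with $|u|_H=\ip{\zeta}{u}=1$ and take $w=su$ with $s$ slightly smaller than $1/B$. If $\mu\ge1/B$, we may assume $\mu=\ip{\zeta}{v_j}$ after changing the sign of one pair. By linear independence there is $y$ with $\ip{\zeta}{y}=1$ and $\ip{\xi_j}{y}=-1$. Then $w=v_j+sy$ satisfies \eqref{eq:w} for small $s>0$.

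As $m+1<d$, there is a vector $e\neq0$ annihilated by $\xi_1,\dots,\xi_m$ and $\zeta$. Let $t\ge0$ be minimal with $|w+te|_H\ge\ip{\zeta}{w}/c$, and set
\[
v=w+te,\qquad \xi=\frac{\zeta}{\ip{\zeta}{w}}.
\]
The new list is admissible by \eqref{eq:w}, and $\cosim(v,\xi)=\ip{\zeta}{w}/|v|_H\le c$. Furthermore, $|\xi|_{H^*}\le\theta B$ and
\[
|v|_H=\max\{|w|_H,\ip{\zeta}{w}/c\}\le\theta A/c.\qedhere
\]
\end{proof}

\begin{theorem}[Exact minimax value]\label{thm:det}
Let $\kappa>1$, $N\ge1$, and let $|\cdot|_H$ be any norm on $\R^d$ with $d>N$. Then
\[
\inf_{\cA}\ \sup_{J\in\cJ_\kappa}G_N(\cA,J)=1-\kappa^{-1/N},
\]
where $\cA$ ranges over deterministic algorithms with primal and dual queries that return only the pair $(u,\zeta)$. The infimum is attained by \eqref{eq:ipm} for every initial vector.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, fix $c\in(\kappa^{-1/N},1)$ and $\theta>1$ with $\theta^{2N}c^{-N}<\kappa$. We maintain an admissible list and give only answers of the form
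\begin{equation}\label{eq:answers}
(sv_i,\ |s|^{p-2}s\,\xi_i),\qquad s\neq0.
\end{equation}
We describe the response to dual queries. Primal queries are treated by exchanging the roles of $X$ and $X^*$.

If $\zeta$ is the first query, put $\xi_1=\zeta/|\zeta|_{H^*}$. Since $d\ge2$, there is $v_1$ with $\ip{\xi_1}{v_1}=1$ and $|v_1|_H=1/c$. This list has spread $1/c$. For a later query which is parallel to no listed $\xi_i$, we extend the list by Lemma~\ref{lem:extend}. In every case the query is now parallel to some $\xi_i$, and we return the matching pair \eqref{eq:answers}.

All answers have cosine at most $c$, and after $N$ queries the spread is at most $\theta^{2N}c^{-N}<\kappa$. By Lemma~\ref{lem:interp} and homogeneity, they are the true answers for some $J\in\cJ_\kappa$. Hence $G_N(\cA,J)\ge1-c$. We conclude by letting $c$ decrease to $\kappa^{-1/N}$.
\end{proof}

\begin{remark}[Role of the dimension]
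Take $N=d-1$ and let $\kappa\to\infty$. Without a bound on $\kappa(J)$, no deterministic algorithm guarantees any fixed gap below $1$ with $d-1$ such queries. In particular, the constant $4d$ in \eqref{eq:upper} cannot be replaced by a number smaller than $d-1$. Conversely, \eqref{eq:upper} shows that Theorem~\ref{thm:det} needs some assumption on the dimension.
\end{remark}

\section{Randomized algorithms and proximal steps}\label{sect:rand}

The adversary of Section~\ref{sect:det} builds $J$ after seeing the queries. Against a randomized algorithm, $J$ has to be fixed before the seed is drawn. We give two constructions of this kind. The first retains the exact constant, and the second admits more types of queries.

\subsection{Randomized algorithms with dual queries}

We use Dvoretzky's theorem \cite{Dvoretzky} in the following form. For every $n$ there is $d_0$ such that every normed space $(\R^d,|\cdot|_H)$ with $d\ge d_0$ contains vectors $z_1,\dots,z_n$ with
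\begin{equation}\label{eq:dvor}
|a|\le\Big|\sum_ia_iz_i\Big|_H\le2|a|\qquad\text{for all }a\in\R^n.
\end{equation}
By duality, $\sum_i\ip{\zeta}{z_i}^2\le4|\zeta|_{H^*}^2$ for all $\zeta$.

\begin{theorem}[Exact threshold under randomization]\label{thm:rand}
Let $\kappa>1$, $N\ge1$, $0<\varepsilon<1-\kappa^{-1/N}$, and $0<\beta<1$. There is $d_0=d_0(\kappa,N,\varepsilon,\beta)$ with the following property. For every norm $|\cdot|_H$ on $\R^d$ with $d\ge d_0$ and every randomized algorithm $\cA$ which uses only local dual queries, there is $J\in\cJ_\kappa$ with
\[
\mathbb P\big(G_N(\cA,J)\le\varepsilon\big)\le\beta.
\]
\end{theorem}

We first explain the construction. The unit ball of $|\cdot|_J$ will be close to a polytope whose vertices come in $N$ generations. Whenever a vertex before the last generation would give a large cosine, one of its children is returned in its place. A child can be returned only if the query correlates with one of the random directions of its own or its parent's generation. Each query therefore advances by at most one generation. A small random perturbation prevents the algorithm from producing ties between vertices.

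\begin{proof}
Choose $b$ and $c$ with $\kappa^{-1/N}<1/b<c<1-\varepsilon$, and put $\gamma=bc>1$. Next choose $\delta\in(0,\frac14]$ with $\delta\gamma\le1$, and then $\eta>0$, so small that
\begin{equation}\label{eq:params}
\begin{gathered}
\big(b(1+2\delta)\big)^N+\eta<(1-\delta)\kappa,\qquad 4\eta<\delta(\gamma-1),\\
\frac{c+2\eta/\delta+2\eta}{1-2\eta}<1-\varepsilon.
\end{gathered}
\end{equation}
In particular, $\eta<\frac14$. Fix $n\ge32N^2\kappa^2/(\beta\eta^2)$, and take $d_0$ and $z_1,\dots,z_n$ from \eqref{eq:dvor}. Let $e_1,\dots,e_N$ be independent and uniformly distributed on $\{z_1,\dots,z_n\}$.

\emph{Step 1: The tree.} We define \emph{bases} and \emph{tips} of generations $1,\dots,N$. The bases of generation $1$ form a finite symmetric subset $W$ of the unit sphere of $|\cdot|_H$ such that
\[
\max_{w\in W}\ip{\zeta}{w}\ge(1-\delta)|\zeta|_{H^*}\qquad\text{for all }\zeta.
\]
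A base $w\neq0$ of generation $k$ has two tips, namely the points
\[
v=w+te_k\qquad\text{with}\qquad|v|_H=b|w|_H.
\]
By convexity there is exactly one with $t>0$ and one with $t<0$, so $w$ lies between its tips. If $k<N$, each tip $v$ of $w$ produces a base of generation $k+1$,
\begin{equation}\label{eq:child}
w'=v+\delta(v-\gamma w).
\end{equation}
As $\gamma|w|_H=c|v|_H$, we have $|w'-v|_H\le2\delta|v|_H$. Thus all bases are nonzero, and all tips have norm at most $(b(1+2\delta))^N<\kappa$. In particular, $|t|\le2\kappa$ throughout.

We label the tips $v_\alpha$ by their root in $W$ and their sequence of signs. Negating the root and all signs gives a label $-\alpha$ with $v_{-\alpha}=-v_\alpha$. Tips of generation at most $k$ depend only on $e_1,\dots,e_k$.

\emph{Step 2: The random norm.} Choose smooth functions $\varphi_1,\varphi_2,\dots\ge0$ on the projective space of $X^*$ such that, for every point and every neighborhood of it, some $\varphi_j$ is positive at the point and supported in the neighborhood. Let $\omega_{\alpha,j}$ be uniform on $[0,1]$. We take these variables independent of the $e_k$ and of each other, except that $\omega_{-\alpha,j}=\omega_{\alpha,j}$. Put
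\[
f_\alpha(\zeta)=\ip{\zeta}{v_\alpha}+\nu_\alpha(\zeta),\qquad
\nu_\alpha(\zeta)=\rho|\zeta|\Big(1+\sum_ja_j\omega_{\alpha,j}\varphi_j(\zeta)\Big).
\]
The constants $a_j>0$ are chosen so small that, for all $\omega$, the series converges in $C^\infty$ and $\nu_\alpha$ is a round norm. We then choose $\rho>0$ with $\nu_\alpha\le\eta|\cdot|_{H^*}$ for all $\omega$, which implies $|\nabla\nu_\alpha|_H\le\eta$.

Let $f^{(k)}$ be the maximum of the $f_\alpha$ over generations at most $k$, and let $f=f^{(N)}$. Then, for $1\le k\le N$,
\begin{equation}\label{eq:fbounds}
\tfrac34\le1-\delta\le\frac{f^{(k)}(\zeta)}{|\zeta|_{H^*}}\le\big(b(1+2\delta)\big)^N+\eta.
\end{equation}
By \eqref{eq:params}, Lemma~\ref{lem:max} turns each $f^{(k)}$ into a member of $\cJ_\kappa$ for all $\sigma$ below a deterministic threshold.

Call $\zeta\neq0$ a \emph{tie} if two labels attain the maximum at $\zeta$. Near finitely many points which are not ties, the maximum agrees with all its sufficiently fine smoothings. We may therefore run $\cA$ on $f$, or on $f^{(k)}$, stopping at the first query which is a tie.

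\emph{Step 3: Two properties of $f$.} Normalize $|\zeta|_{H^*}=1$. We call $\zeta$, and its nonzero multiples, \emph{$k$-blind} if $|\ip{\zeta}{e_j}|\le\eta/(2\kappa)$ for all $j\ge k$. In this case $|\ip{\zeta}{v-w}|\le\eta$ for every tip $v$ of generation at least $k$ with base $w$. We claim the following.
\begin{enumerate}
\item[(a)] If $\zeta$ is $k$-blind, then $f=f^{(k)}$ near $\zeta$.
\item[(b)] If $\zeta$ is $N$-blind and is not a tie, then $\cosim(\nabla f(\zeta),\zeta)<1-\varepsilon$.
\end{enumerate}

For (a), let $v_\alpha$ have generation larger than $k$. By \eqref{eq:child}, its base is
\[
w'=\big(1-\delta(\gamma-1)\big)v+\delta\gamma(v-w),
\]
where $v$ has generation at least $k$. Using $\ip{\zeta}{v}\le f(\zeta)$, \eqref{eq:params}, and \eqref{eq:fbounds}, we get
\[
f_\alpha(\zeta)\le\ip{\zeta}{w'}+2\eta\le\big(1-\delta(\gamma-1)\big)f(\zeta)+3\eta<f(\zeta).
\]
Now (a) follows by continuity.

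For (b), let $\alpha$ be the maximizing label, with tip $v$ and base $w$. If its generation is $N$, then $\ip{\zeta}{v}\le|w|_H+\eta\le c|v|_H+\eta$. Otherwise, the point $w'$ in \eqref{eq:child} lies between two tips, so
\[
\ip{\zeta}{v}+\delta\ip{\zeta}{v-\gamma w}=\ip{\zeta}{w'}\le f(\zeta)\le\ip{\zeta}{v}+\eta.
\]
In both cases $\ip{\zeta}{v}\le c|v|_H+\eta/\delta$. Moreover, $|v|_H\ge f(\zeta)-\eta\ge\frac12$ and $|\nabla f(\zeta)-v|_H\le\eta$. Hence
\[
\cosim(\nabla f(\zeta),\zeta)\le\frac{c|v|_H+\eta/\delta+\eta}{|v|_H-\eta}\le\frac{c+2\eta/\delta+2\eta}{1-2\eta}<1-\varepsilon.
\]

\emph{Step 4: Almost surely no query is a tie.} Fix the seed and the $e_k$, and let $\zeta_1,\zeta_2,\dots$ be the queries on $f$. Suppose that $\zeta_k$ is the first tie, between the labels $\alpha$ and $\alpha'$. Then $\alpha'\neq-\alpha$, since otherwise $f(\zeta_k)\le\eta|\zeta_k|_{H^*}$. The set of ties is invariant under nonzero scaling, so $\zeta_k$ is parallel to no earlier query. Consequently, for some $j$ the following event occurs:
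\begin{quote}
$\zeta_1,\dots,\zeta_{k-1}$ are not ties and lie outside $\operatorname{supp}\varphi_j$, while $\varphi_j(\zeta_k)>0$ and $f_\alpha(\zeta_k)=f_{\alpha'}(\zeta_k)$.
\end{quote}
There are countably many such events, indexed by $k$, $j$, $\alpha$, and $\alpha'\neq\pm\alpha$. Fix one of them, and fix all variables except $\omega_{\alpha,j}=\omega_{-\alpha,j}$. Suppose that the event occurs for one value of this variable. Changing the value does not affect the germs at $\zeta_1,\dots,\zeta_{k-1}$, so by induction the first $k$ queries stay the same. But $f_\alpha(\zeta_k)-f_{\alpha'}(\zeta_k)$ is a nonconstant affine function of $\omega_{\alpha,j}$. The event thus occurs for at most one value, and it has probability zero by Fubini's theorem.

\emph{Step 5: The $k$-th query is $k$-blind.} Put $\tilde\zeta_1=\zeta_1$. For $k\ge2$, let $\tilde\zeta_k$ be the $k$-th query on $f^{(k-1)}$, if that run gets so far. It is independent of $e_k,\dots,e_N$. By \eqref{eq:dvor} and Markov's inequality, the probability that it is defined and not $k$-blind is at most $16N\kappa^2/(n\eta^2)$. With probability at least $1-\beta/2$, this happens for no $k\le N$.

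Assume this, and discard the null event of Step 4. If $\zeta_i$ is $i$-blind for all $i<k$, then (a) shows that the runs on $f$ and $f^{(k-1)}$ receive the same first $k-1$ answers. Hence $\zeta_k=\tilde\zeta_k$ is $k$-blind. By induction all $N$ queries are $N$-blind, and by (b) all answers have gap larger than $\varepsilon$.

\emph{Step 6: Smoothing.} By Step 4, the maximizing label almost surely wins by a positive margin at each of the $N$ queries. We can therefore fix $\sigma>0$, depending on $\cA$, such that $f_\sigma=f$ near all of them with probability at least $1-\beta/2$. For the random $J\in\cJ_\kappa$ with dual norm $f_\sigma$, we obtain $\mathbb P(G_N(\cA,J)\le\varepsilon)\le\beta$. This $J$ is independent of the seed, so some realization of it satisfies the same bound.
\end{proof}

\begin{remark}[The restriction to dual queries is necessary]\label{rem:coin}
For every $J\in\cJ_\kappa$, one of the numbers $(R(u^0)/\lambda_*)^{1/p}$ and $(\lambda^*/R(u^0))^{1/p}$ is at most $\sqrt\kappa$. Toss a coin and run either \eqref{eq:ipm} or the method of Remark~\ref{rem:forward}. With probability at least $\frac12$, this reaches the gap $1-\kappa^{-1/(2N)}$. Thus randomization and primal queries together improve the constant, although neither does so alone. The next theorem shows that they do not improve the rate.
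\end{remark}

\subsection{Proximal steps and almost quadratic functionals}

From now on, $p=2$ and $H=\frac12|\cdot|^2$. For $0<\Delta\le L\le\frac12$, let $\cS(\Delta,L)$ be the class of regular $J$ with
\[
|R(u)-1|\le\Delta\quad\text{and}\quad\|\nabla^2J(u)-I\|\le L\qquad\text{for all }u\neq0.
\]
A \emph{resolvent query} consists of $s\in[0,1]$ and $w\neq0$. It returns $(u,\nabla J(u))$, where $u$ is the unique solution of
\begin{equation}\label{eq:resolvent}
(1-s)u+s\nabla J(u)=w.
\end{equation}
The cases $s=0$ and $s=1$ are the primal and the dual query. For $0<s<1$, the vector $u$ is the proximal point of $w/(1-s)$ with step size $s/(1-s)$. Hence the proximal power method discussed in \cite[Section 3]{LFT} is covered, with arbitrary adaptive step sizes. Local queries are defined as in Definition~\ref{def:queries}.

\begin{theorem}[No acceleration near the quadratic case]\label{thm:prox}
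There is an absolute constant $c_*>0$ such that the following holds for $0<\Delta\le L\le\frac12$ and $N\ge1$.
\begin{enumerate}
\item[(i)] In every dimension, a deterministic algorithm with primal queries achieves $G_N\le72L\Delta/N$ on $\cS(\Delta,L)$.
\item[(ii)] Let $0<\beta<1$, and let $d=2^n$ with $n$ sufficiently large in terms of $N$, $L/\Delta$, and $\beta$. For every randomized algorithm $\cA$ with local resolvent queries, there is $J\in\cS(\Delta,L)$ with
\[
\mathbb P\big(G_N(\cA,J)\le c_*L\Delta/N\big)\le\beta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply the forward power method to $\tilde J=J-(1-2L)H$. The Hessian of $\tilde J$ lies between $LI$ and $3LI$, and
\[
\log\kappa(\tilde J)\le\frac12\log\frac{2L+\Delta}{2L-\Delta}\le\frac\Delta L.
\]
By Remark~\ref{rem:forward}, one of the first $N$ queries, normalized to $|u|=1$, has gap at most $\Delta/(LN)$ with respect to $\tilde J$. The vectors $\nabla J(u)$ and $\nabla\tilde J(u)$ have the same component orthogonal to $u$, and its squared length is at most $9L^2\cdot2\Delta/(LN)$. Since $|\nabla J(u)|\ge\frac12$ and $1-\cos\le\sin^2$ on $[0,\frac\pi2]$, assertion (i) follows.

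We prove (ii) in four steps.

\emph{Step 1: Even coordinates.} On $\R^{2^n}=(\R^2)^{\otimes n}$, consider the symmetric matrices
\[
\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-i)},\qquad1\le i\le n.
\]
They satisfy $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$. Thus $\Gamma_1u,\dots,\Gamma_nu$ are orthonormal for \emph{every} unit vector $u$. The functions $Q_i(u)=\ip{\Gamma_iu}{u}/|u|^2$ are even, and Bessel's inequality gives $|Q(u)|\le1$ for $Q=(Q_1,\dots,Q_n)$. For $g\in\R^n$, the matrix $\sum_ig_i\Gamma_i$ has norm $|g|$. At unit vectors we therefore have
\begin{equation}\label{eq:dQ}
\begin{gathered}
\nabla\ip{g}{Q}(u)=2\Big(\sum_ig_i\Gamma_iu-\ip{g}{Q(u)}u\Big),\\
|\nabla\ip{g}{Q}(u)|\le2|g|,\qquad \|\nabla^2\ip{g}{Q}(u)\|\lesssim|g|.
\end{gathered}
\end{equation}

\emph{Step 2: The functional.} We use a version of the chain in \cite{CDHS}. Let $\Psi$ be smooth and nondecreasing, with $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$, and let $\Phi=2+\arctan$. For $y\in\R^N$ and $0\le k\le N$, put $y_0=1$ and
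\[
E_k(y)=\sum_{i=1}^k\big(\Psi(y_{i-1})\Phi(y_i)-\Psi(-y_{i-1})\Phi(-y_i)\big).
\]
Each summand is bounded together with its first two derivatives, and the Hessian is tridiagonal. Hence
\begin{equation}\label{eq:Ebounds}
|E_k|\lesssim N,\qquad|\nabla E_k|\lesssim\sqrt N,\qquad\|\nabla^2E_k\|\lesssim1.
\end{equation}
The $i$-th summand vanishes if $|y_{i-1}|\le\frac12$. Each summand is nondecreasing in both variables, and $\Phi'\ge\frac12$ on $[-1,1]$. Therefore
\begin{equation}\label{eq:Elower}
\partial_iE_N(y)\ge\tfrac12\qquad\text{if }|y_{i-1}|\ge1>|y_i|.
\end{equation}

Let $\pi_1,\dots,\pi_N$ be distinct, uniformly random indices in $\{1,\dots,n\}$, and put $Q_\pi=(Q_{\pi_1},\dots,Q_{\pi_N})$. With a small absolute constant $c_0>0$, define
\[
a=c_0L,\qquad r=c_0\sqrt{\frac{\Delta}{LN}},\qquad F_k=ar^2E_k(Q_\pi/r),\qquad J_k=(1+F_k)H.
\]
We write $F=F_N$ and $J=J_N$. Since $r\sqrt N\le c_0$, the chain rule with \eqref{eq:dQ} and \eqref{eq:Ebounds} gives, on the unit sphere,
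\[
|F_k|\lesssim ar^2N=c_0^3\Delta\le a,\qquad|\nabla F_k|\lesssim ar\sqrt N\le a,\qquad\|\nabla^2F_k\|\lesssim a.
\]
Thus $\|\nabla^2J_k-I\|\lesssim a$. Each $J_k$ is even and $2$-homogeneous, so $J_k\in\cS(\Delta,L)$ if $c_0$ is small. As $J_k-J_{k-1}$ involves a single summand, we also have
\begin{equation}\label{eq:onelink}
|\nabla J_k(u)-\nabla J_{k-1}(u)|\lesssim ar|u|.
\end{equation}

\emph{Step 3: The gap is large if $|Q_{\pi_N}(u)|<r$.} Let $|u|=1$, and let $i$ be the first index with $|Q_{\pi_i}(u)|<r$. Put $g=\nabla E_N(Q_\pi(u)/r)$. Then $g_i\ge\frac12$ by \eqref{eq:Elower}, and $r|g|\le\frac14$ for small $c_0$. By \eqref{eq:dQ} and orthonormality,
\[
|\nabla F(u)|\ge\ip{\nabla F(u)}{\Gamma_{\pi_i}u}=2ar\big(g_i-\ip{g}{Q_\pi(u)}Q_{\pi_i}(u)\big)\ge\frac{ar}2.
\]
Now $\nabla J(u)=(1+F(u))u+\frac12\nabla F(u)$ is an orthogonal decomposition. The tangent of the angle between $u$ and $\nabla J(u)$ is thus at least $ar/6$. It follows that
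\begin{equation}\label{eq:gaplower}
\gap(u,\nabla J(u))\gtrsim a^2r^2=c_0^4\,\frac{L\Delta}{N}.
\end{equation}

\emph{Step 4: Each query reveals at most one index.} Let $\tilde u_k$ be the vector returned by the $k$-th query when $\cA$ is run on $J_{k-1}$. It depends only on the seed and on $\pi_1,\dots,\pi_{k-1}$. At most $16/r^2$ coordinates of $Q(\tilde u_k)$ exceed $r/4$ in modulus. If $n\ge N+16N^2/(\beta r^2)$, then with probability at least $1-\beta$,
\begin{equation}\label{eq:good}
|Q_{\pi_j}(\tilde u_k)|\le r/4\qquad\text{for all }1\le k\le j\le N.
\end{equation}
Assume \eqref{eq:good}. We show by induction that the vectors $u_k$ returned in the run on $J$ satisfy
\begin{equation}\label{eq:induct}
|Q_{\pi_j}(u_k)|<r/2\qquad\text{for all }j\ge k.
\end{equation}

If this holds for the earlier queries, then $J=J_{k-1}$ near $u_1,\dots,u_{k-1}$. By uniqueness in \eqref{eq:resolvent}, the runs on $J$ and $J_{k-1}$ receive the same first $k-1$ answers. Hence they make the same $k$-th query $(s,w)$. Let $u$ solve this query for $J_k$. The map $(1-s)I+s\nabla J_k$ is $\frac12$-strongly monotone, so \eqref{eq:onelink} yields
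\[
|u-\tilde u_k|\le2|\nabla J_k(\tilde u_k)-\nabla J_{k-1}(\tilde u_k)|\lesssim ar|\tilde u_k|.
\]
For small $c_0$ we obtain $|Q_l(u)-Q_l(\tilde u_k)|\le4|u-\tilde u_k|/|\tilde u_k|<r/4$ for every $l$. By \eqref{eq:good}, the vector $u$ satisfies \eqref{eq:induct}. Therefore $J=J_k$ near $u$, so $u=u_k$, which completes the induction.

By \eqref{eq:induct} with $j=N$, the bound \eqref{eq:gaplower} holds for all $N$ answers. Averaging over $\pi$ gives a fixed $J$ for which this happens with probability at least $1-\beta$.
\end{proof}

For $1<\kappa\le\sqrt3$, take $L=\frac12$ and $\Delta=\frac{\kappa^2-1}{\kappa^2+1}$. Then $\cS(\Delta,L)\subset\cJ_\kappa$, and the lower bound is of order $N^{-1}\log\kappa$. In this range, \eqref{eq:ipm} is optimal up to an absolute factor in the model of Theorem~\ref{thm:prox}(ii). For larger fixed $\kappa$, the inclusion $\cJ_{\sqrt3}\subset\cJ_\kappa$ shows that the rate $1/N$ is still optimal.

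\subsection{Comparison with the linear eigenproblem}

The faster rate for matrices is classical, cf.\ \cite{Kucz}. We include a short derivation in our normalization.

\begin{example}[Matrix eigenproblem]\label{ex:linear}
Let $J(u)=\frac12\ip{Au}{u}$ with $A=I+LB$, where $B$ is symmetric and $\|B\|\le1$. For a unit vector $x$, $N$ primal queries determine $A$ on the Krylov space spanned by $x,Ax,\dots,A^{N-1}x$. We claim that this space contains a vector with gap $\lesssim L^2/N^2$.

Let $K(t)=\sin^2(Nt/2)/\sin^2(t/2)$, and define polynomials of degree less than $N$ by $P_\phi(\cos t)=K(t-\phi)+K(t+\phi)$. Uniformly in $t$,
\begin{align*}
\int_{-\pi}^\pi P_\phi(\cos t)^2\,d\phi&\ge2\int_{-\pi}^\pi K(s)^2\,ds\gtrsim N^3,\\
\int_{-\pi}^\pi(\cos t-\cos\phi)^2P_\phi(\cos t)^2\,d\phi&\le4\int_{-\pi}^\pi s^2K(s)^2\,ds\lesssim N.
\end{align*}
Integrating against the spectral measure of $B$ at $x$, we find $\phi$ such that $z=P_\phi(B)x$ is nonzero and $|Bz-z\cos\phi|\lesssim|z|/N$. Hence $\gap(z,Az)\lesssim L^2/N^2$.
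\end{example}

Thus $O(1+L/\sqrt\varepsilon)$ queries reach the gap $\varepsilon$ on the quadratic members of $\cS(L,L)$. On the whole class, a dimension-independent guarantee needs a number of queries of order $L^2/\varepsilon$, however small $L$ is.

\section{Conclusion}\label{sect:concl}

In the convex framework of \cite{LFT}, the guarantee $1-\kappa^{-1/N}$ of the inverse power method cannot be improved by a deterministic first-order method when $d>N$. In high dimension, it also cannot be improved by a randomized method with local access to the inverse operator only. Both statements hold for every reference norm, including discrete $L^p$-norms. In the Euclidean case, combining randomization with primal, dual, and proximal queries leaves the dimension-independent rate $1/N$ unchanged.

Our hard functionals are not $p$-Dirichlet energies. The results therefore leave room for faster methods for the $p$-Laplacian, but the analysis of such methods must use more than convexity, homogeneity, and bounds on the Hessian.

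Two questions remain open. First, we do not know the exact constant when proximal queries are allowed, or when a randomized method uses both primal and dual queries. In the latter case, Remark~\ref{rem:coin} provides a candidate. Second, the dimensions in Theorems~\ref{thm:rand} and~\ref{thm:prox} are very large, and it would be interesting to know when the bound $4d/N$ of Proposition~\ref{prop:upper} is optimal among all algorithms for $N$ much larger than $d$.

\end{document}
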